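# Unsafe Boolean Combinations of Conjunctive Queries Have No Polynomial-Size d-Ds, and the Euler Criterion for $\mathcal H$-Queries Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Monet proved that the lineages of an $\mathcal H$-query $Q_\varphi$ can be compiled in polynomial time into deterministic decomposable circuits (d-Ds) when the Boolean function $\varphi$ has zero Euler characteristic. He asked for a superpolynomial lower bound in all other cases. We prove one, so his theorem becomes an exact characterization, even for circuits that need not be efficiently constructible.

We then extend the lower bound to every unsafe Boolean combination of conjunctive queries, with any arities, self-joins and constants. This includes all unions of conjunctive queries that are unsafe in the sense of Dalvi and Suciu. On the complete database with $m$ elements, the d-Ds of such a query have size $m^{\Omega((\log m)^{1/3})}$.

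The proofs reduce the permanent to the probability polynomial of the query, and then apply the recent arithmetic circuit lower bound for the permanent. They use no complexity-theoretic hypothesis. We do not settle whether all safe queries have small d-Ds.

## 1. Introduction

In a tuple-independent database, each fact is present with its own probability, and one wants the probability that a fixed Boolean query holds. Dalvi and Suciu [10] gave a recursive test that sorts the unions of conjunctive queries (UCQs) into two classes. For the *safe* ones, an algorithm based on independence and inclusion–exclusion runs in polynomial time. For the *unsafe* ones, the problem is #P-hard. This is the *extensional* approach.

The *intensional* approach first compiles the lineage of the query into a Boolean circuit whose probability is easy to compute [11]. The most general of the usual targets is the class of *d-Ds*. Their conjunctions are decomposable, their disjunctions are deterministic, and they may use negation anywhere. Several weaker classes are known to fail on some safe queries [3, 4].

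The standard test case is the family of $\mathcal H$-queries. Such a query $Q_\varphi$ applies a Boolean function $\varphi$ to a chain of simple conjunctive queries (CQs). The main theorem of Monet [14] gives d-Ds for $Q_\varphi$ in polynomial time whenever the Euler characteristic $\mathsf e(\varphi)$ is zero. His Open Problem 2 asks for a superpolynomial d-D lower bound whenever $\mathsf e(\varphi)\neq0$.

Two recent papers come close to this question. Mengel and Vinall-Smeeth [13] prove exponential lower bounds for non-hierarchical self-join-free CQs against d-DNNFs, which are the d-Ds that negate only variables. Van Bremen and Pote [5] use the lower bound for the permanent from [8] to exhibit a family of DNFs without polynomial-size d-Ds.

**Contributions, in brief.** We solve Monet's Open Problem 2. For every Boolean function $\varphi$, monotone or not,
$$Q_\varphi\text{ has polynomial-size d-Ds}\iff \mathsf e(\varphi)=0$$
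(Theorem 3.2). We then show that no unsafe Boolean combination of CQs has polynomial-size d-Ds (Theorem 4.5). Both results use the permanent lower bound of [8] as a cited theorem.

**Contributions, in detail.** The probability of a query on a database is a multilinear polynomial in the probabilities of the facts, and a d-D gives an arithmetic circuit for it. We prove a dichotomy for these polynomials. If a Boolean combination of CQs passes the safety test, they have arithmetic circuits of linear size. If it fails, the $n\times n$ permanent can be recovered from the polynomial of a database with $O(n^2)$ facts.

The main case is a union of connected CQs that are linked by shared relation symbols and have no separator variable. We treat it in three steps.

- The lack of a separator gives a database in which two distant facts are correlated.
- We glue copies of this database along the edges of a graph. With suitable probabilities, each copy transmits exactly one bit.
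- With complex weights, these one-bit edges simulate the network that counts perfect matchings.

No case analysis of queries is needed.

**The difference with [5], [13] and [10].** The DNFs of [5] have unbounded width and are not lineages. Our bound holds for every unsafe query, including one whose lineages are monotone 2-DNFs. The bounds of [13] are exponential, so ours do not subsume them. However, they concern self-join-free CQs and d-DNNFs, and d-Ds are strictly more succinct than d-DNNFs [18]. Finally, our results do not follow from the #P-hardness in [10] together with [8]. Small d-Ds for a #P-hard query would give $\#\mathrm P\subseteq\mathrm{FP/poly}$, which is not known to be false.

We borrow several ideas. Ranking, separators, and the gluing of long blocks along a bipartite graph come from Dalvi and Suciu [10]. The link between connected lineages and a nonzero $2\times2$ determinant comes from Kenig and Suciu [12]. Changes of basis and the two types of ternary tensors are standard in the study of Holant problems [2, 7, 17]. The idea of applying [8] to d-Ds is due to van Bremen and Pote [5].

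**Paper structure.** Section 2 fixes notation. Section 3 gives a short direct proof for the $\mathcal H$-queries. Section 4 states the general theorem and reduces it to the main case, which Section 5 proves. Section 6 lists open problems and Section 7 concludes.

## 2. Preliminaries

**Boolean functions.** A valuation of a set $V$ is a subset $\nu\subseteq V$. The Euler characteristic of a Boolean function $\varphi$ on $V$ is $\mathsf e(\varphi)=\sum_{\nu\models\varphi}(-1)^{|\nu|}$. We identify truth values with $0$ and $1$, and write $[E]$ for the truth value of a statement $E$.

**Databases and queries.** A database is a finite set of facts over a finite vocabulary. Symbols of arity zero are allowed. A CQ is a nonempty finite set of relational atoms, whose arguments are constants or existentially quantified variables. A *query* is a Boolean combination of CQs, viewed as a $0/1$-valued function on databases.

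The query is always fixed, and hidden constants may depend on it. The *complete database* $K_m$ contains all facts over the constants of the query and $m$ further elements. A set of atoms or facts is *connected* if it cannot be split into two nonempty parts that share no argument.

**Lineages and d-Ds.** The lineage of $Q$ on $D$ is the Boolean function $W\mapsto Q(W)$ on the subsets $W\subseteq D$. A d-D is a circuit over variables and constants, with $\lnot$-gates and binary $\land$- and $\lor$-gates, that satisfies two conditions:

- the two subcircuits below an $\land$-gate share no variable;
- the two inputs of an $\lor$-gate are never both true.

Its size $|C|$ is its number of gates. Replacing variables by constants preserves both conditions. The class d-D(PSIZE) contains the queries whose lineages have d-Ds of size polynomial in $|D|$. In d-D(PTIME), these d-Ds must also be computable in polynomial time.

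**Arithmetic circuits.** Let $L(P)$ be the least size of an arithmetic circuit over $\mathbb C$ that computes the polynomial $P$. We use the following result, in the form quoted in [5, Eq. (1)].

**Theorem 2.1** ([8, Theorem 1.1]). *There is $c>0$ such that $L(\mathrm{perm}_n)>n^{c(\log n)^{1/3}}$ for all large $n$, where $\mathrm{perm}_n=\sum_{\sigma\in S_n}\prod_i y_{i\sigma(i)}$.*

We also use a standard interpolation fact. Suppose $P$ has $n^2$ variables and degree at most $n^2$. Evaluating $P(\lambda y)$ at $n^2+1$ values of $\lambda$ gives its homogeneous part $P^{(n)}$ of degree $n$. Hence
$$L(P^{(n)})=O\big(n^2(L(P)+n^2)\big).\tag{1}$$

**Probability polynomials.** For a Boolean function $f$ on a nonempty set $X$, put
$$Z_f=\sum_{W\subseteq X}f(W)\prod_{t\in W}u_t\prod_{t\notin W}w_t .$$
Let $P_f$ be the result of substituting $u_t=x_t$ and $w_t=1-x_t$. It is the unique multilinear polynomial that agrees with $f$ on Boolean points. When $f$ is the lineage of $Q$ on $D$, we write $P_{Q,D}$. The next lemma is standard.

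**Lemma 2.2.** *If a d-D $C$ computes $f$, then $L(P_f)=O(|C|)$ and $L(Z_f)=O(|C|\,|X|)$.*

*Proof.* For $P_f$, replace $\land$, $\lor$ and $\lnot$ by product, sum and subtraction from $1$.

For $Z_f$, write $T(Y)=\prod_{t\in Y}(u_t+w_t)$. At each gate $g$, compute $Z_g$ over the set $X_g$ of variables below $g$. A conjunction gives the product of its inputs. The negation of $h$ gives $T(X_h)-Z_h$. A disjunction gives the sum of $Z_h\,T(X_g\setminus X_h)$ over its two inputs $h$. At the output gate $g$, multiply by $T(X\setminus X_g)$. ∎

## 3. The $\mathcal H$-Queries

### 3.1 The known direction and its converse

Fix $k\ge1$ and $V=\{0,\dots,k\}$. Define the CQs
$$h_0=R(x)\land S_1(x,y),\qquad h_i=S_i(x,y)\land S_{i+1}(x,y)\ \ (0<i<k),\qquad h_k=S_k(x,y)\land T(y).$$
For a Boolean function $\varphi$ on $V$, the $\mathcal H$-query $Q_\varphi$ is $\varphi(h_0,\dots,h_k)$.

**Theorem 3.1** ([14, Theorem 5.2]). *If $\mathsf e(\varphi)=0$, then $Q_\varphi$ is in* d-D(PTIME).

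We complete it as follows.

**Theorem 3.2.** *For every Boolean function $\varphi$ on $V$, the following are equivalent:*

1. $\mathsf e(\varphi)=0$;
2. $Q_\varphi\in$ d-D(PTIME);
3. $Q_\varphi\in$ d-D(PSIZE).

*If $\mathsf e(\varphi)\ne0$, every d-D for the lineage of $Q_\varphi$ on $K_m$ has size $m^{\Omega((\log m)^{1/3})}$.*

For example, take $k=1$ and the query $h_0\lor h_1$. The Euler characteristic is $-1$, and the lineages are monotone 2-DNFs. So monotone 2-DNFs can require superpolynomial d-Ds.

The theorem rests on the next statement.

**Proposition 3.3.** *Suppose $\mathsf e(\varphi)\neq0$. For every $n$, there is a database with $O(n^2)$ facts such that every d-D $C$ for the lineage of $Q_\varphi$ on it satisfies $L(\mathrm{perm}_n)=O(n^4|C|)$.*

*Proof of Theorem 3.2.* Suppose $\mathsf e(\varphi)\ne0$. For some $n=\Theta(\sqrt m)$, the database of Proposition 3.3 is isomorphic to a subset of $K_m$. Set the other facts of $K_m$ to false and apply Theorem 2.1. This gives the lower bound, so (3) implies (1). By Theorem 3.1, (1) implies (2), and (2) clearly implies (3). ∎

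### 3.2 Proof of Proposition 3.3

Let $N=\prod_{i\in V}(1-h_i)$. For each $i$, let $B_i$ be a copy of $h_i$ on fresh elements, viewed as a database. It satisfies $h_i$ and no other $h_j$.

**Lemma 3.4** (Euler lemma). *If $W$ shares no element with the $B_i$, then*
$$\sum_{\nu\subseteq V}(-1)^{|\nu|}\,Q_\varphi\Big(W\cup\bigcup_{i\in\nu}B_i\Big)=\mathsf e(\varphi)\,N(W).$$

*Proof.* Let $\tau=\{i:h_i(W)=1\}$. The $h_i$ are connected, so the left side is $\sum_\nu(-1)^{|\nu|}\varphi(\tau\cup\nu)$. If $\tau=\emptyset$, this is $\mathsf e(\varphi)$. If $i\in\tau$, then flipping $i$ in $\nu$ cancels the summands in pairs. ∎

**The database.** Consider the $n^2$ *cells* of an $n\times n$ grid and its $2n$ *lines*, meaning its rows and columns. Let $D$ contain $R(c)$ for each cell $c$, $T(l)$ for each line $l$, and $S_1(c,l),\dots,S_k(c,l)$ whenever $c$ lies on $l$.

Let $C$ be a d-D for the lineage of $Q_\varphi$ on $D\cup\bigcup_iB_i$. Let $Z$ be the polynomial $Z_f$ for the lineage $f$ of $N$ on $D$. Condition $C$ in the $2^{k+1}$ ways given by Lemma 3.4, apply Lemma 2.2, and divide the signed sum by $\mathsf e(\varphi)$. This gives $L(Z)=O(n^2|C|)$.

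**The weights of the $S$-facts.** Let $a_0=0$, $a_1=1$ and $a_{j+1}=a_j+a_{j-1}$. Give weights $(u,w)=(1,1)$ to the facts of $S_1,\dots,S_{k-1}$, and $(u,w)=(-a_{k+1}/a_k,\,1)$ to those of $S_k$.

Fix a cell $c$ on a line $l$, and let $r,t$ be the truth values of $R(c)$ and $T(l)$. On this pair, $N$ requires that the word $r\,S_1(c,l)\cdots S_k(c,l)\,t$ contain no two consecutive ones. There are $a_{k+1-r}$ valid choices for $S_1,\dots,S_{k-1}$. When $t=0$, exactly $a_{k-r}$ of them allow $S_k=1$. So the pair contributes the factor
$$M(r,t)=a_{k+1-r}-(1-t)\,\frac{a_{k+1}}{a_k}\,a_{k-r}.$$
We get $M(0,0)=0$, $M(0,1)=a_{k+1}$ and $M(1,1)=a_k$. Cassini's identity gives $M(1,0)=(-1)^{k-1}/a_k$. Hence there are nonzero constants $\alpha,\beta,\gamma$ with
$$M(r,t)=\gamma\,\alpha^{1-r}\beta^{1-t}\,[r\lor t].$$

**The weights of the other facts.** Give $R(c)$ the weights $(1,\,y_c/\alpha^2)$ and $T(l)$ the weights $(1,\,-\beta^{-n})$. Let $I$ be the set of cells whose $R$-fact is absent, and $J$ the set of lines whose $T$-fact is absent. Then
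$$Z=\gamma^{2n^2}\sum_I\ \prod_{c\in I}y_c\sum_{J\,:\text{ no line of $J$ meets }I}(-1)^{|J|}\ =\ \gamma^{2n^2}\sum_{I\text{ meets every line}}\ \prod_{c\in I}y_c .$$
The middle expression is an independent set polynomial; see [6] for the algebraic hardness of such polynomials. We finish as in [5]. A set of $n$ cells meets every line exactly when it is the graph of a permutation. So the part of $Z$ of degree $n$ is $\gamma^{2n^2}\mathrm{perm}_n$, and (1) proves the proposition. ∎

## 4. Safe and Unsafe Queries

We now recall the test of [10], in a form that applies to all Boolean combinations of CQs.

### 4.1 Definition

A set of atoms or facts is *ranked* if its arguments can be linearly ordered so that they increase strictly within every atom or fact. A query is ranked if its CQs are ranked and have no constants. We evaluate ranked queries on ranked databases. The following transformation from [10] shows that nothing is lost.

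**Lemma 4.1** (Ranking lemma). *For every query $Q$, there is a ranked query $Q^{\mathrm{rk}}$ whose lineages on ranked databases are, up to renaming facts, exactly the lineages of $Q$ on arbitrary databases.*

*Proof.* Let $\mathrm{Cst}$ be the set of constants of $Q$, and take all other elements to be positive integers. Consider a fact with symbol $R$ whose distinct non-constant arguments are $b_1<\dots<b_r$. Encode it as $R_\pi(b_1,\dots,b_r)$, where the pattern $\pi$ records which constant or which index occurs at each position. This is a bijection from facts to increasing facts over a new finite vocabulary. Every ranked database over that vocabulary is isomorphic to a set of increasing facts.

Let $q$ be a CQ with $v$ variables. For each map $g$ from its variables to $\mathrm{Cst}\cup\{1,\dots,v\}$, encode $g(q)$ and read the integers as variables. This gives a ranked CQ $q_g$.

A match of $q$ in $W$ gives a match of some $q_g$ in the encoding of $W$: renumber its non-constant values in increasing order. Conversely, a match of $q_g$, composed with $g$, is a match of $q$. So it suffices to replace each $q$ by $\bigvee_gq_g$. ∎

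A *term* is a finite set $U$ of connected, ranked, constant-free CQs such that each member is a core and no member maps homomorphically to another. Here a core is a CQ with no homomorphism into a proper subset of itself. We identify terms that differ only in the names of variables, and put
$$N_U=\prod_{q\in U}(1-q).$$

For ranked queries, write $Q'\preceq Q$ if for every ranked $D$ there is a ranked $D'$ with
$$|D'|=O(|D|+1)\qquad\text{and}\qquad L(P_{Q',D})=O(L(P_{Q,D'})).$$
This relation is transitive. The next lemma generalizes Lemma 3.4.

**Lemma 4.2** (Isolation lemma). *Every ranked query has a unique finite expansion $Q=\sum_Uc_UN_U$ over terms, with integer coefficients. If $c_U\neq0$, then $N_U\preceq Q$.*

*Proof.* A CQ is the conjunction of its connected components. So $Q$ is an integer polynomial in expressions $1-q$ with $q$ connected. Each monomial is the negation of a union of connected CQs. Taking cores and deleting redundant members turns it into some $N_U$.

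Distinct terms give distinct functions [16]. Indeed, suppose $N_U=N_{U'}$. Then each member of either term, read as a database, satisfies a member of the other. Minimality forces $U=U'$.

Let $\sqcup$ denote union after renaming elements apart. We have $N_U(\emptyset)=1$, and connectedness gives $N_U(D\sqcup D')=N_U(D)N_U(D')$. The $N_U$ are therefore distinct characters of a monoid, so they are linearly independent. This proves uniqueness.

Fix $U$ with $c_U\ne0$. By independence, there are ranked databases $D_1,\dots,D_r$ and numbers $b_j$ such that $\sum_jb_jN_{U'}(D_j)=[U'=U]$ for all $U'$ in the expansion. Then
$$c_U\,N_U(W)=\sum_jb_j\,Q(W\sqcup D_j).$$
Put $D'=D\sqcup D_1\sqcup\dots\sqcup D_r$. The polynomial of $W\mapsto Q(W\sqcup D_j)$ on $D$ is obtained from $P_{Q,D'}$ by setting the facts of $D_j$ to $1$ and those outside $D\cup D_j$ to $0$. Hence $N_U\preceq Q$. ∎

Link two members of a term when they share a relation symbol. The resulting connected components are its *blocks*. A block that uses a symbol of arity zero consists of that single atom, and we call it *trivial*.

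**Definition 4.3.** A *separator* of a block $U$ is a choice of a position $p(R)$ for each symbol $R$ of $U$, and of a variable $z_q$ for each $q\in U$, such that every $R$-atom of $q$ has $z_q$ at position $p(R)$. Deleting these positions turns $\bigvee_{q\in U}q$ into a ranked query $U^\downarrow$, called the *residual*.

**Definition 4.4.** The *safety test* on a ranked query examines every nontrivial block of every term with a nonzero coefficient. If such a block has no separator, the test fails. Otherwise it picks a separator for each block and recursively tests the residual. A query $Q$ is *safe* if no failure occurs when $Q^{\mathrm{rk}}$ is tested, and *unsafe* otherwise.

The recursion ends because arities decrease. For a UCQ, the coefficients $c_U$ are the Möbius values of its CNF lattice, and this is the test of [10]. The proof below applies to any choice of separators, so it also shows that the outcome does not depend on that choice.

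For example, the term $\{h_0,\dots,h_k\}$ has coefficient $\mathsf e(\varphi)$ in $Q_\varphi$. It is a single block. It has no separator, because $R$ forces position $1$ on every $S_i$ while $T$ forces position $2$.

### 4.2 The dichotomy and its consequences

Call a query $Q$ *permanent-hard* if, for every $n\geq3$, some database $D_n$ with $O(n^2)$ facts satisfies
$$L(\mathrm{perm}_n)=O\big(n^4\,L(P_{Q,D_n})\big).$$
In the ranked setting we require $D_n$ to be ranked. If $Q'$ is permanent-hard and $Q'\preceq Q$, then $Q$ is permanent-hard.

**Theorem 4.5.** *Let $Q$ be a Boolean combination of CQs.*

1. *If $Q$ is safe, then $L(P_{Q,D})=O(|D|+1)$ for all $D$.*
2. *If $Q$ is unsafe, then it is permanent-hard. Every arithmetic circuit for $P_{Q,K_m}$, and every d-D for the lineage of $Q$ on $K_m$, has size $m^{\Omega((\log m)^{1/3})}$.*

Item 1 is the algorithm of [10]. Item 2 is the new part.

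**Corollary 4.6.** *Every Boolean combination of CQs in* d-D(PSIZE) *is safe. In particular, no unsafe UCQ has polynomial-size d-Ds.*

**Corollary 4.7.** *A self-join-free CQ is in* d-D(PSIZE) *if and only if it is hierarchical.*

*Proof.* Hierarchical self-join-free CQs have polynomial-size OBDDs [15], and hence polynomial-size d-Ds. For the others, the standard reduction [9, 13] obtains each lineage of $R(x)\land S(x,y)\land T(y)$ by conditioning a lineage of the query on a database of polynomial size. This last CQ is a block without a separator, so Proposition 5.1 below applies. ∎

### 4.3 Reduction to blocks without a separator

*Proof of Theorem 4.5, given Proposition 5.1.* By Lemma 4.1, we may work with ranked queries and databases. We examine the two steps of the test that follow the expansion.

*Blocks.* If $U$ has blocks $U_1,\dots,U_r$, then $N_U=\prod_jN_{U_j}$, and the factors read disjoint sets of facts. Discarding the facts whose symbols do not occur in $U_j$ shows that $N_{U_j}\preceq N_U$.

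*Separators.* Let the block $U$ have a separator. For an element $a$, take the facts of $D$ over the symbols of $U$ that have $a$ at the separator position. Delete that position, and call the result $D_a$. Every match of a member of $U$ uses a single value $a$. So, up to renaming variables,
$$P_{N_U,D}=\prod_{a:\,D_a\neq\emptyset}\big(1-P_{U^\downarrow,D_a}\big).\tag{2}$$

We also have $U^\downarrow\preceq N_U$. Let $D$ be a ranked database over the symbols of $U^\downarrow$. In each fact, insert one fixed fresh element $a$ at the separator position. Replace each earlier argument $b$ by a copy $b^-$, and each later argument $b$ by a copy $b^+$. The resulting database $D'$ is ranked: order the minus copies first, then $a$, then the plus copies.

Forgetting signs turns a match of $q\in U$ in a subset of $D'$ into a match of its residual in the corresponding subset of $D$. Conversely, $q$ is ranked and $z_q$ occurs in all its atoms. So each other variable of $q$ is always before $z_q$ or always after it, and every match of the residual lifts. Hence $P_{U^\downarrow,D}=1-P_{N_U,D'}$.

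*Conclusion.* If the test succeeds, then the expansion, the product over blocks and (2) give a circuit of linear size, by induction along the test.

If it fails, then Lemma 4.2 and the two reductions above give $N_U\preceq Q$ for some nontrivial block $U$ without a separator. By Proposition 5.1, $Q$ is permanent-hard. For some $n=\Theta(\sqrt m)$, the database $D_n$ embeds in $K_m$ once the ranking is undone. Set the other variables to zero, and apply Theorem 2.1 and Lemma 2.2. ∎

## 5. Hardness Without a Separator

This section proves the remaining statement.

**Proposition 5.1.** *If $U$ is a nontrivial block without a separator, then $N_U$ is permanent-hard.*

Fix such a block. Write $N=N_U$, and let $\rho$ be the largest number of atoms in a member of $U$. The function $N$ is nonincreasing, and it is invariant under homomorphic equivalence.

### 5.1 Two distant correlated facts

**Lemma 5.2** (Chain lemma). *There is a ranked database $A$ with facts $s$ and $t$ such that:*

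1. *there are subsets $B_1,\dots,B_m$ of $A$, each isomorphic to a member of $U$, with $s\in B_1$, $t\in B_m$ and $B_j\cap B_{j+1}\neq\emptyset$ for all $j<m$;*
2. *no connected set of at most $\rho$ facts of $A$ contains both an element of $s$ and an element of $t$.*

*Proof.* A *step* is a triple $(q,\alpha,\beta)$, where $\alpha$ and $\beta$ are atoms of some $q\in U$. It leads from the symbol of $\alpha$ to the symbol of $\beta$. It induces a partial map on positions, which sends $i$ to $j$ when the $i$th variable of $\alpha$ is the $j$th variable of $\beta$. Since $q$ is ranked, this map is strictly increasing.

A *walk* is a sequence of steps with matching symbols, and it induces the composite map. The reverse walk $w^{-1}$ induces the inverse partial map.

*Some walk induces the empty map.* Suppose not, and fix a symbol $R_0$. If $w$ and $w'$ start at $R_0$, then the walk $ww^{-1}w'$ has domain $\operatorname{dom}w\cap\operatorname{dom}w'$. So the intersection $J$ of all these domains is itself such a domain, and is nonempty.

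Let $c$ be a closed walk at $R_0$. For every $w$ starting at $R_0$, we have $J\subseteq\operatorname{dom}(cw)$. Hence $c$ maps $J$ into $J$. Being strictly increasing, it fixes $J$ pointwise.

Choose $i\in J$. Since $U$ is a block, each symbol $R$ is reached by some walk $w$ from $R_0$. Put $p(R)=w(i)$. This does not depend on $w$, because closed walks fix $i$. Every step from $R$ to $R'$ then maps $p(R)$ to $p(R')$. So within each member of $U$, all atoms carry the same variable at the chosen positions. This is a separator, a contradiction.

*The construction.* Following a walk with empty map by its reverse gives a closed walk $c$ with empty map. Let $\ell$ be its length. Repeat $c$ exactly $2\rho+3$ times, obtaining steps $(q_j,\alpha_j,\beta_j)$ for $1\le j\le m=(2\rho+3)\ell$.

Take a fresh copy $B_j$ of each $q_j$. Identify $\beta_j$ with $\alpha_{j+1}$, position by position, and call the resulting fact $t_j$. Let $A$ be the union of the copies, and put $s=\alpha_1$ and $t=\beta_m$.

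Atoms have no repeated variables, so no two elements of the same copy are identified. This gives item 1. Two linear orders that agree on their common elements extend to a linear order on their union. By induction on $j$, the database $A$ is ranked.

An element that occurs in $B_i$ and $B_j$, with $i<j$, occurs in all of $t_i,\dots,t_{j-1}$. Its positions in these facts follow the maps of the steps. It cannot survive a full repetition of $c$, so $j-i<2\ell$. A set violating item 2 would link $s$ to $t$ through at most $\rho+1$ shared elements. That would give $m-1<2\ell(\rho+1)$, which is false. ∎

Let $P=P_{N,A}$, and let $P_{ij}$ be the result of setting $x_s=i$ and $x_t=j$. The next argument follows [12].

**Lemma 5.3** (Correlation lemma). *The polynomial $P_{00}P_{11}-P_{01}P_{10}$ is not zero.*

*Proof.* Since $U$ is a term, no member of $U$ maps into a proper subset of a member. So each $B_j$ is a minimal set on which $N$ vanishes. In particular, $P$ depends on $x_s$.

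Write $P=P'P''$, where $P'$ is the irreducible factor that involves $x_s$. The two factors share no variable, because $P$ is multilinear.

Suppose the determinant is zero. Then
$$P\cdot P_{00}=P|_{x_t=0}\cdot P|_{x_s=0}.$$
Both factors on the right are nonzero, since $N(\emptyset)=1$. The second does not involve $x_s$, so $P'$ divides the first. Hence $P'$ does not involve $x_t$.

Let $A'$ be the set of facts whose variables occur in $P'$. Then $N(W)=N(W\cap A')\,N(W\setminus A')$ for all $W\subseteq A$. By minimality, each $B_j$ lies inside $A'$ or outside it. As $s\in A'$ and consecutive $B_j$ intersect, they all lie inside. This contradicts $t\notin A'$. ∎

### 5.2 Gluing copies along a graph

An *assembly* is built from a finite simple bipartite graph without isolated vertices.

- Each edge carries a copy of $A$, which is attached to both its endpoints.
- Each vertex may carry further copies, called *pendants*, which are attached to it alone.
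- At a left vertex, the copies of each element of $s$ are identified across all attached copies. At a right vertex, the same is done for $t$.

The identified elements form the *hub* of the vertex. The resulting database $D$ maps homomorphically to $A$, so it is ranked.

For $x\in\mathbb C^A$ and a family $\mathcal F$ of subsets of $A$, write
$$\Pr{}_x(\mathcal F)=\sum_{W\in\mathcal F}\ \prod_{u\in W}x_u\prod_{u\in A\setminus W}(1-x_u).$$
Give each copy $c$ a weight vector $x^c\in\mathbb C^A$. The *value* of the assembly is
$$\sum_{(W_c)_c}N\Big(\bigcup_cW_c\Big)\prod_c\Pr{}_{x^c}(\{W_c\}),$$
where $W_c$ ranges over the subsets of the copy $c$.

The value is an evaluation of $P_{N,D}$. A fact obtained by identifying facts of weights $x_1,\dots,x_r$ gets the weight $1-\prod_j(1-x_j)$. This is clear for probabilities, so it holds as a polynomial identity.

For $W_1,\dots,W_d\subseteq A$ with $d\geq1$, let $W_1\oplus\dots\oplus W_d$ be the union of copies of these sets that share only the elements of $s$. Two equal summands fold onto each other. So the value of $N$ on this union depends only on the set $\{W_1,\dots,W_d\}$.

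Put $\Omega=\{W\subseteq A:N(W)=1\}$. Möbius inversion on the nonempty subsets $\mathcal F\subseteq\Omega$ gives integers $\mu_L(\mathcal F)$ with
$$N(W_1\oplus\dots\oplus W_d)=\sum_{\mathcal F}\mu_L(\mathcal F)\prod_{j=1}^d[W_j\in\mathcal F].\tag{3}$$
This also holds when some $W_j\notin\Omega$, since both sides are then zero. The families with $\mu_L(\mathcal F)\ne0$ are the *left spins*. Gluing along $t$ defines $\mu_R$ and the *right spins* in the same way.

Define a matrix $M_x$, with rows indexed by left spins and columns by right spins, by
$$M_x(\mathcal F,\mathcal G)=\Pr{}_x(\mathcal F\cap\mathcal G).$$
For a left vertex $a$, put $\theta_a(\mathcal F)=\mu_L(\mathcal F)\prod_c\Pr_{x^c}(\mathcal F)$, where $c$ ranges over the pendants of $a$. At a right vertex, use $\mu_R$ instead.

**Lemma 5.4** (Spin lemma). *The value of an assembly is*
$$\sum_{(\mathcal F_a)_a}\ \prod_{\text{vertices }a}\theta_a(\mathcal F_a)\prod_{\text{edges }ab}M_{x^{ab}}(\mathcal F_a,\mathcal F_b),$$
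*where each vertex chooses a spin of its own side, and edges are written with their left endpoint first.*

*Proof.* Fix the sets $W_c$. The *star* of a vertex is the union of the $W_c$ over its attached copies. We claim that $N(\bigcup_cW_c)$ is the product of the values of $N$ on the stars. It suffices to show that the image $I$ of any match of a member of $U$ lies in a star. Note that $I$ is connected and has at most $\rho$ facts.

Suppose $I$ meets two different hubs. Take a shortest sequence of facts of $I$ that links two different hubs, with consecutive facts sharing an element. By minimality, the shared elements lie in no hub. So the whole sequence lies in one copy of $A$, contrary to Lemma 5.2(2).

If $I$ meets exactly one hub, follow a shortest sequence from any fact of $I$ to that hub. It stays within one copy, which is therefore attached to that vertex. If $I$ meets no hub, it lies in a single copy. This proves the claim.

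The graph is simple, so the copies in a star share only the hub. Apply (3), or its right-hand version, to each star, and then sum over each $W_c$ separately. ∎

### 5.3 One bit per edge

**Lemma 5.5** (Edge lemma). *There are $x\in[0,1]^A$ and a fact $v\in A$ with the following property. Let $x(y)$ be $x$ with the weight of $v$ replaced by $y$. For $i\in\{0,1\}$, put $\ell_i(\mathcal F)=\Pr_{x(i)}(\mathcal F)$ on left spins and $r_i(\mathcal G)=\Pr_{x(i)}(\mathcal G)$ on right spins. Then $\ell_0,\ell_1$ are linearly independent, so are $r_0,r_1$, and for some $\kappa_0,\kappa_1>0$,*
$$M_{x(y)}=\kappa_0(1-y)\,\ell_0r_0^{\top}+\kappa_1y\,\ell_1r_1^{\top}\qquad\text{for all }y\in\mathbb C.$$

*Proof.* By Lemma 5.3, there is $x\in[0,1]^A$ with $x_s=x_t=0$ at which the matrix $(P_{ij})$ is invertible. Consider a single edge with weights $x$ and one pendant at each end. In the left pendant, give $s$ the weight $i$. In the right pendant, give $t$ the weight $j$. Give all other pendant facts the weight $0$.

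This assembly has value $P_{ij}(x)$. By Lemma 5.4, the value has the form $\alpha_i^{\top}M_x\beta_j$. So $M_x$ has rank at least two.

Now choose, among all $x\in[0,1]^A$ with $\operatorname{rank}M_x\ge2$, one with the fewest coordinates outside $\{0,1\}$. At the Boolean point of a set $W$, the matrix has entries $[W\in\mathcal F][W\in\mathcal G]$, so its rank is at most one. Hence some coordinate $v$ of $x$ is not Boolean.

Put $M_i=M_{x(i)}$. By minimality, both matrices have rank at most one. We have $M_{x(y)}=(1-y)M_0+yM_1$, and this has rank at least two at $y=x_v$. So both have rank exactly one, their column spaces differ, and their row spaces differ.

Equation (3) with $d=1$ and its right-hand version give $M_i\mu_R=\ell_i$ and $M_i^\top\mu_L=r_i$. These vectors are nonzero, because
$$0\le M_i(\mathcal F,\mathcal G)\le\min\{\ell_i(\mathcal F),r_i(\mathcal G)\}.$$
They therefore span the column space and the row space of $M_i$. Hence $M_i=\kappa_i\ell_ir_i^\top$ with $\kappa_i>0$. ∎

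From now on, each edge $e$ has weights $x(y_e)$ for some $y_e\in\mathbb C$. Put
$$\Delta(y)=\operatorname{diag}\big(\kappa_0(1-y),\ \kappa_1y\big).$$
A left vertex $a$ of degree $d$ has the symmetric tensor
$$f_a(\varepsilon_1,\dots,\varepsilon_d)=\sum_{\mathcal F}\theta_a(\mathcal F)\prod_{j=1}^d\ell_{\varepsilon_j}(\mathcal F),\qquad\varepsilon_j\in\{0,1\}.$$
At a right vertex, use $r_0$ and $r_1$. By Lemmas 5.4 and 5.5, an assembly with edge set $E$ has the value
$$\sum_{\varepsilon\in\{0,1\}^E}\ \prod_{e\in E}\Delta(y_e)_{\varepsilon_e\varepsilon_e}\ \prod_af_a\big((\varepsilon_e)_{e\ni a}\big).\tag{4}$$

Call a symmetric tensor *degenerate* if it has the form $\lambda u^{\otimes d}$, with $\lambda\in\mathbb C$ and $u\in\mathbb C^2$.

**Lemma 5.6** (Vertex lemma). *On either side and for every $d\ge2$, some choice of pendants gives a vertex of degree $d$ a tensor that is nondegenerate, nonnegative, and nonincreasing in each argument.*

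*Proof.* Consider a left vertex with $|\Omega|$ pendants. Let $p$ list all their weights, taken in $[0,1]$, and let $f_p$ be the tensor of the vertex.

By (3), $f_p(\varepsilon)$ is the probability that $N$ holds on the star when the $j$th edge copy has weights $x(\varepsilon_j)$. So it is nonnegative, and nonincreasing in both $\varepsilon$ and $p$. It is also affine in each coordinate of $p$.

Suppose every $f_p$ is degenerate. Take $p$ with $f_p\neq0$, and lower one coordinate to zero to get $p'$. Then $f_{p'}\ge f_p$, so $f_{p'}\ne0$. The average of these two tensors is $f_{(p+p')/2}$, which is degenerate.

However, if $u,u'$ are independent and $\lambda\lambda'\neq0$, then $\lambda u^{\otimes d}+\lambda'u'^{\otimes d}$ has rank two as a $2\times2^{d-1}$ matrix. So $f_p$ and $f_{p'}$ are proportional. Repeating this shows that every $f_p$ is a multiple of the tensor at $p=0$. The $f_p$ thus span a space of dimension at most one.

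On the other hand, let $\mathcal E$ be any nonempty subset of $\Omega$. Choose Boolean weights so that the pendants list the members of $\mathcal E$, with repetitions. Writing $\ell(\mathcal F)=(\ell_0(\mathcal F),\ell_1(\mathcal F))$, we get
$$f_p=\sum_{\mathcal F\supseteq\mathcal E}\mu_L(\mathcal F)\,\ell(\mathcal F)^{\otimes d}.$$
By Möbius inversion, the span contains $\ell(\mathcal F)^{\otimes d}$ for every left spin. Since $\ell_0$ and $\ell_1$ are independent, two of these tensors are independent. This is a contradiction. The right side is symmetric. ∎

### 5.4 Proof of Proposition 5.1

Lemma 5.6 provides a left vertex of degree three with tensor $f$, a left vertex of degree two with matrix $F$, and a right vertex of degree two with matrix $G$. We use only these three kinds of vertices.

The symmetric matrices $F$ and $G$ are invertible. We have $F_{00}\ge F_{01}=F_{10}\ge F_{11}\ge0$, so invertibility forces $F_{01}>0$. The same holds for $G$.

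A *wire* is a path between two left vertices whose inner vertices have degree two. In (4), it acts on the bits of its first and last edges as the matrix
$$\Delta(y_0)\,G\,\Delta(y_1)\,F\,\Delta(y_2)\,G\cdots G\,\Delta(y_{2j+1}).$$

**Lemma 5.7** (Wire lemma). *Every invertible complex $2\times2$ matrix is a nonzero multiple of the matrix of a wire with eight edges.*

*Proof.* Put $K(y)=G\,\Delta(\tfrac12)\,F\,\Delta(y)\,G$. Both $K(0)$ and $K(\frac12)$ have positive entries. The first has rank one, and the second is invertible. So the cross-ratio $K_{00}K_{11}/(K_{01}K_{10})$ is a nonconstant rational function of $y$. It takes all but finitely many complex values at points where $K(y)$ has no zero entry.

Two matrices with no zero entry and the same cross-ratio differ by diagonal factors on the left and right. Also, the multiples of the matrices $\Delta(y)$ are Zariski dense among diagonal matrices. It follows that the polynomial map
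$$(\lambda,y_0,y_1,y_2)\longmapsto\lambda\,\Delta(y_0)\,K(y_1)\,\Delta(y_2)$$
has dense image. By Chevalley's theorem, its image contains a nonempty Zariski open subset $\mathcal O$ of $\mathrm{GL}_2(\mathbb C)$. Each member of $\mathcal O$ is a nonzero multiple of the matrix of a wire with four edges.

Let $X$ be invertible. The conditions $Y\in\mathcal O$ and $F^{-1}Y^{-1}X\in\mathcal O$ define nonempty open subsets of the irreducible variety $\mathrm{GL}_2(\mathbb C)$, so some $Y$ satisfies both. Thus $X=YFY'$ with $Y,Y'\in\mathcal O$. Join the two wires at a left vertex of degree two. ∎

Wires can also carry a variable $y$. For invertible $X$ and $X'$, we have
$$X\Delta(y)X'=Y\,F\,\Delta(y)\,G\,\Delta(\tfrac12)\,F\,Y',\tag{5}$$
where $Y=XF^{-1}$ and $Y'=(G\Delta(\frac12)F)^{-1}X'$. By Lemma 5.7, this is the matrix of a wire of bounded length, up to a nonzero factor that does not depend on $y$.

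A *network* consists of ternary tensors whose arguments are joined in pairs by $2\times2$ matrices. Its value is the sum, over all assignments of bits to the arguments, of the product of all the tensor and matrix entries.

**A network for perfect matchings.** Let $\mathrm{ONE}_d(\varepsilon)=[\varepsilon_1+\dots+\varepsilon_d=1]$. Joining one argument of $\mathrm{ONE}_d$ to one argument of $\mathrm{ONE}_3$ through $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ gives $\mathrm{ONE}_{d+1}$. So $\mathrm{ONE}_n$ can be built from $n-2$ copies of $\mathrm{ONE}_3$.

Place $\mathrm{ONE}_n$ at each vertex of the complete bipartite graph with $n$ vertices on each side. Place $\Delta(y_{ij})$ on the edge $ij$. This network has $O(n^2)$ nodes, and its value is
$$\kappa_1^{\,n}\kappa_0^{\,n^2-n}\sum_{\sigma\in S_n}\ \prod_iy_{i\sigma(i)}\prod_{(i,j):\,j\ne\sigma(i)}(1-y_{ij}).\tag{6}$$
The part of (6) of degree $n$ is a nonzero multiple of $\mathrm{perm}_n$.

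**Replacing $\mathrm{ONE}_3$ by $f$.** Consider the binary cubic form
$$\sum_\varepsilon f(\varepsilon)\,\xi_{\varepsilon_1}\xi_{\varepsilon_2}\xi_{\varepsilon_3}.$$
Since $f$ is nondegenerate, this form has two or three distinct linear factors.

- With two factors, an invertible change of variables turns it into $3\xi_0^2\xi_1$. So applying one invertible matrix to each argument of $f$ gives $\mathrm{ONE}_3$.
- With three factors, a change of variables gives $\xi_0^3+\xi_1^3$, which is the tensor $[\varepsilon_1=\varepsilon_2=\varepsilon_3]$. Join three copies of it in a triangle, with the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ on each side. The three free arguments carry the tensor $[\varepsilon_1+\varepsilon_2+\varepsilon_3\le1]$. Its form is $\xi_0^2(\xi_0+3\xi_1)$, to which the first case applies.

In both cases, absorb the changes of basis into the joining matrices. Then (6) is the value of a network with $O(n^2)$ copies of $f$. Each joining matrix is either constant and invertible, or of the form $X\Delta(y_{ij})X'$ with $X$ and $X'$ invertible.

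**Back to a database.** Replace each copy of $f$ by a left vertex of degree three. Replace each joining matrix by a wire, using Lemma 5.7 or (5). The resulting graph is simple and bipartite, so this is an assembly. Its database $D_n$ is ranked and has $O(n^2)$ facts. By (4), its value is a nonzero constant multiple of (6).

That value is obtained from $P_{N,D_n}$ by a substitution that costs $O(n^2)$ gates. Extracting its part of degree $n$ by (1) gives
$$L(\mathrm{perm}_n)=O\big(n^4L(P_{N,D_n})\big).$$
This proves Proposition 5.1 and completes the proof of Theorem 4.5. ∎

## 6. Open Problems and Future Work

**Stronger lower bounds.** Our bounds are only slightly superpolynomial, because Theorem 2.1 is. The reductions lose only polynomial factors. For example, a bound of $2^{\Omega(n)}$ for the permanent would give d-D size $2^{\Omega(\sqrt{|D|})}$ on suitable databases $D$, for every unsafe query. A direct argument might do better, as happened for d-DNNFs in [13].

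**Open problem 1.** *Prove an exponential d-D lower bound for the $\mathcal H$-queries with nonzero Euler characteristic.*

**The safe side.** We have not proved the converse of Corollary 4.6 beyond the classes covered by Theorem 3.2 and Corollary 4.7. For UCQs, its constructive version is Open Problem 3 of [14]. One proposed route was the non-cancelling intersections conjecture [1], which Wilhelm refuted [19]. Our method cannot give a counterexample either, because safe queries have small arithmetic circuits.

**Open problem 2.** *Does every safe Boolean combination of CQs have polynomial-size d-Ds?*

## 7. Conclusion

Zero Euler characteristic is necessary as well as sufficient for an $\mathcal H$-query to have polynomial-size d-Ds. More generally, a Boolean combination of CQs has polynomial-size arithmetic circuits for its probability exactly when it is safe. On these queries, compilation into d-Ds can therefore succeed only where the extensional algorithm does, even if the compiler has unlimited time.

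## References

1. A. Amarilli, M. Monet, D. Suciu. The non-cancelling intersections conjecture. arXiv:2401.16210, 2024.
2. M. Backens. A new Holant dichotomy inspired by quantum computation. ICALP, 2017.
3. P. Beame, J. Li, S. Roy, D. Suciu. Exact model counting of query expressions: limitations of propositional methods. *ACM TODS* 42(1), 2017.
4. S. Bova, S. Szeider. Circuit treewidth, sentential decision, and query compilation. PODS, 2017.
5. T. van Bremen, Y. Pote. DNFs and d-Ds are superpolynomially separated. arXiv:2612.05167, 2026.
6. I. Briquel, P. Koiran. A dichotomy theorem for polynomial evaluation. MFCS, 2009.
7. J.-Y. Cai, P. Lu, M. Xia. Holant problems and counting CSP. STOC, 2009.
8. Claude. VP ≠ VNP over every field. Anthropic formal-math repository, 2026.
9. N. Dalvi, D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB Journal* 16(4), 2007.
10. N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM* 59(6), 2012.
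11. A. Jha, D. Suciu. Knowledge compilation meets database theory: compiling queries to decision diagrams. *Theory of Computing Systems* 52(3), 2013.
12. B. Kenig, D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. PODS, 2021. arXiv:2008.00896.
13. S. Mengel, H. Vinall-Smeeth. New compilation lower bounds for lineages. arXiv:2612.18629, 2026.
14. M. Monet. Solving a special case of the intensional vs extensional conjecture in probabilistic databases. PODS, 2020. arXiv:1912.11864.
15. D. Olteanu, J. Huang. Using OBDDs for efficient query evaluation on probabilistic databases. SUM, 2008.
16. Y. Sagiv, M. Yannakakis. Equivalences among relational expressions with the union and difference operators. *Journal of the ACM* 27(4), 1980.
17. L. Valiant. Holographic algorithms. *SIAM Journal on Computing* 37(5), 2008.
18. G. Van den Broeck. Deterministic DNNF is not polynomially closed under negation. Preprint, 2026.
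19. H. Wilhelm. Refutation of the four versions of the non-cancelling intersections conjecture. arXiv:2608.27416, 2026.
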